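# The memory cost of learning sparse halfspaces with arbitrary bounded noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider one-pass learners for homogeneous $s$-sparse halfspaces in $\mathbb R^d$, when examples are isotropic log-concave and labels are flipped with probability at most $\eta<\frac12$. Write $\beta=1-2\eta$. The algorithm of [Zhang, Shen and Awasthi, 2020] keeps $O(d)$ numbers and, for small $\epsilon$, reads $\tilde O(s/(\beta^3\epsilon))$ examples to reach excess error $\epsilon$. Empirical risk minimization needs only $\tilde O(s/(\beta\epsilon))$. We show that with nearly linear memory, the exponent of $1/\beta$ can be lowered from $3$ to $5/2$ and no further. The lower bound is unconditional. It holds for Gaussian examples and constant sparsity, with free labels and unlimited computation. More generally, we determine the optimal exponent for every memory size from $d$ to $d/\beta^2$ bits, and find that the minimax exponent is reached only at the top of this range. Under random classification noise it is reached with nearly linear memory. Our main tool is a new streaming lower bound for signals hidden in a few coordinates.

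## 1 Introduction

Many noise-tolerant algorithms for learning halfspaces resemble the Perceptron: they look at an example, update a vector, and move on. This paper asks how much data that way of working must cost. The question involves three lines of research.

**Bounded noise.** In the bounded (Massart) noise model, the flip probability may depend arbitrarily on the example, but never exceeds $\eta$. Its statistical cost is known. With $\beta=1-2\eta$, excess error $\epsilon$ can be reached from $\tilde O(V/(\beta\epsilon))$ examples for a class of VC dimension $V$ [MN06].

**Attribute-efficient learning.** When the target has $s\ll d$ nonzero weights, one wants guarantees that depend on $d$ only logarithmically. Awasthi et al. [ABHZ16] obtained such guarantees in polynomial time for every fixed $\eta<1/2$, under isotropic log-concave distributions.

**Stream-based learning.** An active learner typically discards most examples unlabeled, and uses the others for a single update. It therefore consumes three resources: labels, examples and memory.

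Zhang, Shen and Awasthi [ZSA20] combined these themes. Their algorithm makes one pass, stores $O(d)$ numbers, and queries $\tilde O(s/\beta^4)$ labels. It reads
$$\tilde O\Big(\frac{s}{\beta^3\epsilon}+\frac{s}{\beta^6}\Big)$$
examples. Zhang and Li [ZL21] brought the label complexity down to the optimal order $\beta^{-2}$. Both algorithms sample from a band whose width is proportional to $\beta$. As a result, the number of examples scales as $\beta^{-3}/\epsilon$, while the minimax rate scales as $\beta^{-1}/\epsilon$. Our *first question* is how much of this gap a learner with $\tilde O(d)$ bits of memory can close.

Empirical risk minimization closes all of it, but keeps its sample. Our *second question* is how the answer changes as the memory grows.

### 1.1 Summary of our contributions

We determine the exponent of $1/\beta$ in both questions. For $1\le\mu\le\beta^{-2}$, define
$$\kappa(\mu)=\max\{\beta^{1/2},(\mu\beta^2)^{1/3}\},\qquad N(\mu)=\frac{1}{\epsilon\,\beta^2\sqrt\mu\;\kappa(\mu)}.$$

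Theorem 1 shows that, in high dimension, a one-pass learner with $\mu d$ bits needs $\beta^{O(1/\sqrt s)}N(\mu)$ examples, for each large constant $s$. Theorem 2 gives a learner that uses $\tilde O(s\mu d)$ bits, $\tilde O(sN(\mu))$ examples and $\tilde O(s/\beta^2)$ labels. The bounds agree up to $\beta^{o(1)}$ when $s\to\infty$ and $s$, $\ln d$ and $\ln(1/\epsilon)$ are all $\beta^{-o(1)}$.

*Table 1: Examples needed for excess error $\epsilon$, for small $\epsilon$. Factors of $s$, logarithms and $\beta^{o(1)}$ are omitted.*

| Work | Memory | Examples | Matching lower bound? |
|---|---|---|---|
| [ZSA20] | $d$ | $\beta^{-3}/\epsilon$ | no |
| [MN06] | unrestricted | $\beta^{-1}/\epsilon$ | yes |
| **This work** | $d$ | $\beta^{-5/2}/\epsilon$ | yes |
| **This work** | $\mu d$, $\ 1\le\mu\le\beta^{-1/2}$ | $\beta^{-5/2}\mu^{-1/2}/\epsilon$ | yes |
| **This work** | $\mu d$, $\ \beta^{-1/2}\le\mu\le\beta^{-2}$ | $\beta^{-8/3}\mu^{-5/6}/\epsilon$ | yes |

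The hard instances have constant sparsity, so empirical risk minimization solves them in polynomial time. The barrier is due to memory alone. It also separates bounded noise from random classification noise (Section 4.1). Appendix A discusses earlier memory lower bounds.

### 1.2 An overview of our techniques

This subsection is informal.

**1) Noise that no single coordinate can see.** The target is $\operatorname{sign}(t+g)$. Here $t$ is a known, rescaled coordinate and $g$ is a normalized sum of a few hidden coordinates. For $t>0$, making the labels cleaner where $-t<g<0$ creates a *negative* correlation with $g$. An extra margin of about $\beta/t^2$ cancels the correlation with every function of one hidden coordinate. This is feasible once $|t|$ exceeds about $\sqrt\beta$.

We cancel for $|t|\ge\kappa$. A learner that examines coordinates one at a time must then collect $\beta^{-2}$ examples from the band $|t|<\kappa$. A second perturbation, invisible to any small set of coordinates, raises the price of not knowing $g$.

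**2) A streaming bound that accounts for forgetting.** Suppose a signal of variance $\lambda$ involves $q$ hidden coordinates jointly. With $\mu d$ bits, a learner can keep about $1/\lambda$ examples on a $\mu\lambda$ fraction of the coordinates. Repeating this along a stream of length $T$ finds the signal with probability about $T\lambda(\mu\lambda)^q$.

Theorem 3 bounds every one-pass algorithm by an expression of this form. We truncate the likelihood ratio of the memory state, and charge the lost mass to the individual signals through a convex potential. We then show that a signal contributes appreciably only when the *current* state carries much information about all of its coordinates.

**3) Widening the band with a short memory.** The update $y x$ is misleading only in a thin slab along the unknown boundary. We run exponential weights over all candidate slabs, using only the last $\tilde O(s\mu)$ examples, and skip examples in slabs of large weight. The regret inequalities of the two online learners add up to an expression that always has the correct sign. This permits a band of width $\kappa(\mu)$.

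## 2 Preliminaries

**Learning model.** Examples $(x,y)\in\mathbb R^d\times\{\pm1\}$ are drawn independently from $D$, and $h_w(x)=\operatorname{sign}(w\cdot x)$.

A *one-pass learner with $M$ bits* has at most $2^M$ states. Its next state is an arbitrary measurable function of the current state, the current example, the time index and a free random string. Its output is an arbitrary classifier determined by the last state and the random string. This includes stream-based active learners, which ignore the labels they do not query.

**Distributional assumptions.**

**Assumption 1.** There is an $s$-sparse unit vector $u$ with $h_u(x)\,\mathbb E[y\mid x]\ge\beta$ for all $x$.

**Assumption 2.** The marginal of $x$ is log-concave, with mean zero and identity covariance.

Under Assumption 1, the excess error of a classifier $h$ is $\mathbb E\big[\,|\mathbb E[y\mid x]|\,\mathbf 1\{h(x)\ne h_u(x)\}\big]$.

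**Hoeffding decomposition.** Let $\gamma=N(0,1)$. Every $f\in L^2(\gamma^k)$ is the orthogonal sum of its components
$$f_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,\mathbb E[f\mid \xi_{S'}],\qquad S\subseteq[k].$$
The component $f_S$ has *order* $|S|$. It depends only on $\xi_S$, and integrates to zero in each of those coordinates.

**Notation.** $\|\cdot\|$ is the Euclidean norm, and $\mathcal H_s$ keeps the $s$ entries of largest magnitude. We write $\nu(f)=\int f\,d\nu$. Substituting a measure for an argument of a function means integrating over that argument. The notation $\tilde O$ hides factors polylogarithmic in $d,1/\beta,1/\epsilon,1/\delta$.

## 3 Main Construction and Algorithm

**The hard distributions.** Fix a large integer $r$, take $\beta$ small in terms of $r$, and set
$$k=r^2,\quad R=4\sqrt{\ln(1/\beta)},\quad \Gamma=\beta^{-5/r},\quad \tau=\Gamma\kappa(\mu),\quad \alpha=\frac1{\Gamma\sqrt\mu}.$$
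Let $t_0=2R/\sqrt r$ and $I=[t_0,t_0+1]$.

We write $A\lesssim B$ for $A\le C\beta^{-O(1/k)}B$, where $C$ depends only on $k$ and the constant in the exponent is absolute. This absorbs fixed powers of $R$. When $r$ is large and $\beta$ is small, every such hidden factor below is at most $\Gamma^{1/2}$.

For $\xi\in\mathbb R^k$, put $g=k^{-1/2}\sum_l\xi_l$. The next lemma is proved in Appendix D.

**Lemma 1.** There are functions $B_t(\xi)$ and $F_t(\xi)$, jointly measurable in $(t,\xi)$, with the following properties. The constant $C$ depends only on $k$.

1. Let $\sqrt\beta\le|t|\le R$. Then $tB_t\ge0$, $|B_t|\lesssim\beta/t^2$, and $B_t=0$ unless $|g|<|t|$. The order-one components of $\beta\operatorname{sign}(t+g)+B_t$ have total squared norm at most $C\beta^4$.
2. Let $t\in I$. Then $F_t\operatorname{sign}(t+g)\in[\frac12,\frac32]$ if $\|\xi\|\le R$, and $F_t=0$ otherwise. The components of $F_t$ of orders $1,\dots,r$ have total squared norm at most $C\beta^4$.

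Among the coordinates $2,\dots,d$, choose consecutive blocks $\mathcal C_1,\dots,\mathcal C_k$ of size $d_0=\lfloor(d-1)/k\rfloor$. Fix $\theta\in(0,1/R]$. For $J=(j_1,\dots,j_k)\in\prod_l\mathcal C_l$, define $D_J$ by $x\sim N(0,I_d)$, $t=x_1/\theta$, $\xi=x_J$ and
$$\mathbb E[y\mid x]=f_t(\xi):=\beta\operatorname{sign}(t+g)+\mathbf 1\{\tau\le|t|\le R\}B_t(\xi)+\alpha\mathbf 1\{t\in I\}F_t(\xi).\tag{1}$$

Each nonzero term has the sign of $t+g$. Also $|f_t|\le1/2$, because $\beta/\tau^2\le\Gamma^{-2}$ and $\alpha\le\Gamma^{-1}$. So $D_J$ satisfies Assumptions 1 and 2 with a $(k+1)$-sparse target.

**The algorithm.** Let $L=C_0\ln\frac{2d}{\beta\epsilon\delta}$, for a large absolute constant $C_0$. The *rounding* $\bar x$ of a vector clips its entries to $[-L,L]$ and rounds them toward zero to multiples of $e^{-2L}$. Let $\mathcal U$ be the set of rounded $s$-sparse vectors in the unit ball, so that $\ln|\mathcal U|\le3sL$.

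**Algorithm 1 (Main).** The inputs are a mode (plain or veto), a width $\kappa\in[\sqrt\beta,1]$ and a final radius $\rho_*$.

1. Set $v=0$ and $\rho=1$.
2. While $\rho>\rho_*$: run Refine, replace $v$ by the output of Select on the resulting list, and halve $\rho$.
3. Return $v$, or optionally *polish* it. To polish, store $\lceil L^4s\mu\rceil$ rounded labeled examples from the band $|v\cdot x|\le\rho L$. Return a minimizer of their empirical error over $\{w\in\mathcal U:\|w-v\|\le\rho\}$.

**Algorithm 2 (Refine).** Set $b=\kappa L^{-9}$ and $T_0=\lceil L^{11}s/\beta^2\rceil$. Divide the rounds into windows of length $\ell=\lceil L^7s\kappa^3/\beta^2\rceil$. For $i=1,\dots,T_0$:

1. Let $a_i$ be the iterate of the $p$-norm learner (Fact 3) on the gains $\tilde y_j\bar x_j$, $j<i$. Put $w_i=v+\rho a_i$.
2. Read examples until one satisfies $|w_i\cdot x_i|\le b\rho$. Put $p_i=w_i\cdot\bar x_i/\rho$.
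3. Call $w\in\mathcal U$ *far* if $\operatorname{dist}(w,\mathbb Rw_i)>\rho/L^2$. Let $\chi_i(w)$ indicate that $w$ is far and $w\cdot\bar x_i/\rho$ lies between $0$ and $2p_i$.
4. In veto mode, form the distribution $\pi_i(w)\propto\exp\big(\beta\kappa^{-3}\sum_j\tilde y_jp_j\chi_j(w)\big)$ on $\mathcal U$, summing over the earlier rounds of the current window. Veto the round if $\pi_i(\chi_i)>\kappa/4$.
5. If the round is vetoed, set $\tilde y_i=0$. Otherwise query $y_i$ and set $\tilde y_i=y_i$.

Return the roundings of $\pm\mathcal H_s(w_i/\|w_i\|)$ for all $w_i\ne0$.

**Algorithm 3 (Select).** Normalize the listed vectors and keep those within $2\rho$ of $v$. For each pair $w,w'$ with $\|w-w'\|\ge\rho/8$, taken in list order, let
$$A_{w,w'}=\{x:\ w\cdot x\ge\rho/640,\ \ w'\cdot x\le-\rho/640,\ \ |v\cdot x|\le2\rho L\}.$$
Read $\lceil L^2/(\beta^2\rho)\rceil$ examples and sum the labels in each region. Then $w$ beats $w'$ if the sum is positive, and $w'$ beats $w$ otherwise. Return the rounding of an unbeaten vector.

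## 4 Lower Bounds and Performance Guarantees

**Theorem 1 (Main result).** For every sufficiently large integer $r$ there is $\beta_0>0$ such that the following holds. Let
$$\beta\le\beta_0,\qquad s\ge r^2+1,\qquad d\ge\beta^{-15},\qquad \epsilon\le\beta^2,\qquad 1\le\mu\le\beta^{-2}.$$
Suppose a one-pass learner with $\mu d$ bits reads $n$ examples. Suppose it has excess error at most $\epsilon$ with probability at least $1/2$ on every distribution that satisfies Assumption 1 and has marginal $N(0,I_d)$. Then
$$n\ge\beta^{80/r}N(\mu).$$
If it guarantees $\mathbb P(h\ne h_u)\le\epsilon$ instead, then $n\ge\beta^{80/r}/(\epsilon\beta^2\kappa(\mu))$.

In particular, no learner with $\tilde O(d)$ bits has sample complexity $\tilde O(\beta^{-c}/\epsilon)$ with $c<5/2$, whatever dependence on $s$ it is allowed. The proof is in Appendix B.

**Theorem 2 (Matching upper bound).** Suppose Assumptions 1 and 2 hold and $d\ge\max\{2,s^2/\beta^4\}$. With probability $1-\delta$, Algorithm 1 reaches excess error $\epsilon$ using $\tilde O(s/\beta^2)$ labels, in either of the following ways.

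1. It uses $\tilde O(d)$ bits, $\tilde O(s/(\beta^{5/2}\epsilon))$ examples and polynomial time.
2. For $\epsilon\le\beta^2$ and $1\le\mu\le\beta^{-2}$, it uses $\tilde O(s\mu d)$ bits and $\tilde O(sN(\mu))$ examples.

With the memory of item 2, it reaches disagreement $\epsilon$ from $\tilde O(s/(\epsilon\beta^2\kappa(\mu)))$ examples.

Item 2 enumerates $\mathcal U$, so its running time is polynomial only for constant $s$. The proof is in Appendix E.

**The streaming bound.** Theorem 1 rests on a statement that does not involve halfspaces. A *row* is $z=(o,x)$, where $o$ is an arbitrary context and $x$ has $k$ blocks $\mathcal C_l$ of $d_0$ coordinates each. Under the null law $Q$, the vector $x$ is standard Gaussian and independent of $o$. The tuple $J$ is uniform on $\prod_l\mathcal C_l$.

A *kernel of order $q$* is a function $H(o,\xi)$, $\xi\in\mathbb R^k$, that depends on only $q$ coordinates of $\xi$ and has $\gamma$-integral zero in each of them. Define
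$$\lambda(H)=\mathbb E_QH^2,\qquad \bar\lambda(H)=\sup\int H^2\,d\gamma(\xi_l).$$
The supremum is over those $q$ coordinates $l$ and over all values of the other arguments.

**Theorem 3 (Streaming bound).** For all $k,K$ there are $c,C>0$ such that the following holds. Let $T\ge2$ and $1\le M\le d_0^2/T^5$, and put $m=M/d_0$. Let $P_J$ be probability laws with
$$\frac{dP_J}{dQ}=1+\sum_{p=0}^KH_p(o,x_J).$$
Suppose that for $p\ge1$, $H_p$ is a kernel of order $q_p\ge2$ with $\|H_p\|_\infty\le c/\ln T$. Let $W_T$ be the state of a deterministic $M$-bit one-pass algorithm after $T$ independent rows. Then
$$\mathbb E_J\,\mathrm{TV}\big(P_J^{W_T},Q^{W_T}\big)\le\frac1{10}+C\Big[\frac1T+T\lambda(H_0)+\sum_{p=1}^KT\lambda(H_p)\big(m\bar\lambda(H_p)\ln T\big)^{q_p}\Big].\tag{2}$$

The proof is in Appendix C.

### 4.1 Implication for random classification noise

**Theorem 4.** In the setting of Theorem 2, suppose every label is flipped with probability exactly $\eta$, and $\epsilon\le\beta$. Then Algorithm 1 reaches excess error $\epsilon$ with $\tilde O(d)$ bits and $\tilde O(s/(\beta\epsilon))$ examples.

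Compare this with Theorem 1. An adversary who only *corrects* some randomly flipped labels can raise the sample complexity of nearly linear memory learners by a factor $\beta^{-3/2+o(1)}$. The proof is in Appendix E.

## 5 Conclusion and Discussion

For attribute-efficient one-pass learning with nearly linear memory, the optimal noise exponent is $5/2$. Reaching exponent $1$ takes $d\beta^{-2+o(1)}$ bits, which is about the space needed to keep every example whose label is queried.

Our lower bound loses a factor $\beta^{O(1/\sqrt s)}$, has no factor linear in $s$, and requires $d$ to be a large power of $1/\beta$. The tradeoff for dense targets and for several passes is not settled here.

## A Additional Related Works

**Memory lower bounds.** Steinhardt and Duchi [SD15] treat sparse regression with memory below $d$. The closest result to Theorem 3 is due to Dagan and Shamir [DS18]. For detecting a pair of coordinates with correlation $\varrho$, they bound the product of memory and sample size by $\tilde\Omega(d^2/\varrho^2)$, when $\varrho$ is polynomially small in $d$. We need the opposite regime, where storing $\tilde O(\varrho^{-2})$ examples violates that bound.

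Another line of work bounds memory for parities and related problems [Raz17, KRT17, GRT18, GKLR21]. The preprint [LPN] obtains the optimal quadratic dependence on the inverse bias. For sparse parities, these results constrain streams whose length is roughly exponential in the sparsity. Our instances contain signals of order two in a stream of length $\operatorname{poly}(1/\beta)$, and we need the exact exponent in (2).

Several ingredients of our proof have precedents. Truncating posteriors comes from [Raz17], and measuring what the current state knows about past inputs comes from [BGW20]. The quantity $m\bar\lambda$ parallels the bound of [HLPS19]. Our ghost samples are decoupled tangent sequences [DG99], and we control their dependence on the data as in [RZ16].

**Bounded noise.** Cancelling correlations while preserving the sign of the label is the basis of the statistical query lower bounds in [DKKTZ22]. We cancel whole low-dimensional marginals rather than moments.

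The width $\sqrt\beta$ appears in the landscape analysis of [DKTZ20]. Our plain mode combines that width with the regret argument of [ZSA20] and the update of [ZL21]. The veto mode is new. For margin halfspaces and target error $\eta+\epsilon$, [CKST24] match the best known guarantees for random noise, in contrast to Section 4.1.

## B Proof of Theorem 1

We use the distributions (1), with $r\ge100$. Set $\theta=100\epsilon\beta^{-64/r}/\alpha$ for excess error, and $\theta=100\epsilon\beta^{-64/r}$ for disagreement. Since $\epsilon\le\beta^2$ and $\mu\le\beta^{-2}$, we have $\theta R\le1$. Put
$$T=\lfloor 1/(\Gamma\beta^2\tau)\rfloor\in[\beta^{-1},\beta^{-5/2}].$$
We show that a learner with $n\le T/(100\theta R)$ succeeds with probability below $1/2$ when $J$ is uniform. Substituting the parameters then gives both bounds. Throughout, $o(1)$ refers to $\beta\to0$ with $r$ fixed.

**One classifier suits few targets.** Let $J,J'$ share no index. Consider the event
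$$t\in I,\qquad g<-t_0-1,\qquad g'>0,\qquad \|\xi\|,\|\xi'\|\le R.$$
We have $\mathbb P(t\in I)\ge\theta/5$ and $\mathbb P(\|\xi\|>R)\le Ce^{-R^2/4}=C\beta^4$. Also $\mathbb P(g<-t_0-1)\ge2e^{-t_0^2}=2\beta^{64/r}$. By independence, the event has probability at least $\theta\beta^{64/r}/15$.

On this event the two targets disagree, and both conditional label means have magnitude at least $\alpha/2$. Hence the two excess errors of any classifier sum to more than $2\epsilon$. With the second choice of $\theta$, the same holds for the two disagreement probabilities. So any two tuples for which a fixed classifier succeeds share an index, and such tuples have total probability at most $k/d_0$.

**Removing uninformative examples.** For $|t|>R$, replace $f_t$ by $\beta\operatorname{sign}(t)$. This changes the law of the stream by at most $n\theta\int_{|t|>R}e^{-t^2/2}dt=o(1)$ in total variation. By Markov's inequality, with probability at least $0.99$ at most $T$ examples have $|t|\le R$.

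Condition on the learner's random string, and on the positions and values of the examples with $|t|>R$. Their law does not depend on $J$. The learner becomes a deterministic one-pass algorithm on at most $T$ independent rows, and we pad it to exactly $T$. The law $P_J$ of a row is $D_J$ conditioned on $|t|\le R$. Under this law, $t$ has density at most $1/R$.

**Decomposing the signal.** Let $o$ consist of $t$, $y$ and the unused coordinates. Let $\bar f_t=\mathbb E_\xi f_t$, and let $Q$ be the law with label mean $\bar f_t$. Then
$$\frac{dP_J}{dQ}=1+\frac{y}{1+y\bar f_t}\,\big(f_t(\xi)-\bar f_t\big),$$
and the prefactor has magnitude at most $2$. Define
$$f^{(1)}_t=\mathbf 1\{|t|\ge\tau\}\big(\beta\operatorname{sign}(t+g)+B_t\big),\qquad f^{(2)}_t=\alpha\mathbf 1\{t\in I\}F_t.$$

As kernels, take the prefactor times each component of $f^{(1)}$ of order at least $2$, and times each component of $f^{(2)}$ of order above $r$. Put everything else into $H_0$. This consists of the centered signal from $|t|<\tau$ and the small components in Lemma 1. Hence
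$$T\lambda(H_0)\le CT(\tau\beta^2+\beta^4)=o(1).$$

If $\tau>R$, then $f^{(1)}=0$. Otherwise, fix all coordinates of $\xi$ but one. The support of $B_t$ has $\gamma$-measure at most $\sqrt k\,|t|$ in the remaining coordinate. Therefore
$$\int|f^{(1)}_t|\,d\gamma(\xi_l)\lesssim\frac{\beta}{|t|},\qquad \int(f_t^{(1)})^2\,d\gamma(\xi_l)\lesssim\frac{\beta^2}{|t|^3}.$$
The first estimate bounds each component of order below $k$ pointwise by $\lesssim\beta/|t|$. The top component is $f^{(1)}_t$ minus the others. We obtain the following bounds, up to $\lesssim$.

| Kernel | sup norm | $\bar\lambda$ | $m\bar\lambda\ln T$ |
|---|---|---|---|
| from $f^{(1)}$, order $2,\dots,k-1$ | $\beta/\tau$ | $\beta^2/\tau^2$ | $\tau\Gamma^{-3}$ |
| from $f^{(1)}$, order $k$ | $\beta/\tau^2$ | $\beta^2/\tau^3$ | $\Gamma^{-3}$ |
| from $f^{(2)}$, order above $r$ | $\alpha$ | $\alpha^2$ | $\Gamma^{-2}$ |

The last column uses $m\le2k\mu$ and $\mu\beta^2\le(\tau/\Gamma)^3$.

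**Applying Theorem 3.** Every sup norm is at most $\Gamma^{-1/2}\le c/\ln T$. Also $\mu d\le d_0^2/T^5$, because $d\ge\beta^{-15}$. So the theorem applies, and every value of $m\bar\lambda\ln T$ is at most $\Gamma^{-1}$.

Each kernel in the last two rows contributes at most $T\Gamma^{-r}=T\beta^5=o(1)$ to (2). For the first row, integrating over $t$ gives $\lambda\lesssim\beta^2/\tau$. Since the order is at least $2$, the contribution is
$$\lesssim\frac1{\Gamma\beta^2\tau}\cdot\frac{\beta^2}\tau\cdot\frac{\tau^2}{\Gamma^6}=\Gamma^{-7}.$$
Thus the right side of (2) is $0.1+o(1)$.

Under $Q$, the output is independent of $J$. The success probability is therefore at most $k/d_0+0.1+0.01+o(1)<1/2$. ∎

## C Analysis of One-Pass Algorithms: Proof of Theorem 3

All expectations in this section are under $X=(z_1,\dots,z_T)\sim Q^T$, with $J$ independent and uniform. Put $\Delta=1/(10(K+1))$ and $c=\Delta/256$. Constants depend only on $k$ and $K$. We first state the main lemma, and prove it at the end of the section.

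**Lemma 2.** Let $H$ be a kernel of order $q\ge2$ with $\|H\|_\infty\le c/\ln T$. Let $W$ be any function of $X$ with at most $2^M$ values. Let $\psi_{i-1}\in[0,2]$ be any function of $J$ and $z_1,\dots,z_{i-1}$. Then $A=\sum_i\psi_{i-1}H(o_i,x_{i,J})$ satisfies
$$\mathbb P\big(\mathbb E[A\mid J,W]\ge3\Delta/8\big)\le C\big(m\bar\lambda(H)\ln T\big)^q+CT^{-2}.$$

**Proof of Theorem 3.** Fix $J$, and write $H_{i,p}=H_p(o_i,x_{i,J})$. The likelihood ratio $\phi_i=dP_J^{W_i}/dQ^{W_i}$ satisfies $\phi_0=1$ and
$$\phi_i=\mathbb E\Big[\phi_{i-1}\Big(1+\sum_pH_{i,p}\Big)\Bigm|W_i\Big].$$

*Truncation.* We construct functions $S_{i,p}$ of $W_i$, for $p=0,\dots,K$, and set $\psi_i=1+\sum_pS_{i,p}$. Start with $S_{0,p}=0$. At step $i$, define
$$S'_{i,p}=\mathbb E[S_{i-1,p}+\psi_{i-1}H_{i,p}\mid W_i],\qquad \psi_i'=1+\sum_pS'_{i,p}.$$
Choose $e_{i,p}\in[0,(S'_{i,p}-\Delta)_+]$ with $\sum_pe_{i,p}=(\psi'_i-1.1)_+$. This is possible because $(K+1)\Delta=0.1$. Set $S_{i,p}=S'_{i,p}-e_{i,p}$, so that $\psi_i=\min\{\psi_i',1.1\}$.

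The map from $\psi_{i-1}$ to $\psi_i'$ is the same as the map from $\phi_{i-1}$ to $\phi_i$. It is monotone and preserves expectations. Hence $0\le\psi_i\le\phi_i$, and
$$\mathrm{TV}=\mathbb E(\phi_T-1)_+\le0.1+\mathbb E(\phi_T-\psi_T)=0.1+\sum_{i,p}\mathbb Ee_{i,p}.\tag{3}$$

Given $W_{i-1}$, the state $W_i$ is independent of $z_1,\dots,z_{i-1}$. Since $e_{i,p}\ge0$, induction gives
$$S_{i,p}\le\mathbb E\Big[\sum_{i'\le i}\psi_{i'-1}H_{i',p}\Bigm|W_i\Big].\tag{4}$$

*Bounding the lost mass.* Let $\Phi$ be the convex $C^1$ function that vanishes below $\Delta/2$, has $\Phi''=2/\Delta$ on $[\Delta/2,\Delta]$, and has slope $1$ above $\Delta$. Then $\Phi(S_{i,p})=\Phi(S'_{i,p})-e_{i,p}$.

The increment $\psi_{i-1}H_{i,p}$ has conditional mean zero given $W_{i-1}$. For $p=0$, this holds because $P_J$ is a probability law. Jensen's inequality and Taylor's formula give
$$\mathbb E\Phi(S'_{i,p})\le\mathbb E\Phi(S_{i-1,p}+\psi_{i-1}H_{i,p})\le\mathbb E\Phi(S_{i-1,p})+\frac4\Delta\lambda(H_p).$$

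For $p\ge1$, the increment is at most $\Delta/8$ in magnitude. It therefore leaves $\Phi$ at zero when $S_{i-1,p}<3\Delta/8$. So the last term can be multiplied by $\mathbb P(S_{i-1,p}\ge3\Delta/8)$. Telescoping yields
$$\sum_i\mathbb Ee_{i,0}\le\frac4\Delta T\lambda(H_0),\qquad \sum_i\mathbb Ee_{i,p}\le\frac4\Delta\lambda(H_p)\sum_i\mathbb P\Big(S_{i-1,p}\ge\frac{3\Delta}8\Big).$$

Average over $J$. Bound each probability by (4) and Lemma 2, taking $W=W_{i-1}$ and giving weight zero to rows $i,\dots,T$. Since $\lambda(H_p)\le1$ for $p\ge1$, substitution in (3) proves (2). ∎

### C.1 Proof of Lemma 2

Relabel the blocks so that $H$ depends on $\xi_1,\dots,\xi_q$. Order the cells of $X$ row by row. Within a row, $o_i$ comes first and the blocks follow in order.

Let $\mathcal F_{ij}$ be generated by the cells before $x_{ij}$, and let $\mathcal G_{ij}$ be generated by these and $W$. Let $\nu_{ij}$ be the law of $x_{ij}$ given $\mathcal G_{ij}$. Define
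$$\Lambda_j=\sum_i\mathrm{TV}(\nu_{ij},\gamma)^2,\qquad \Lambda_*=\min_{l\le q}\Lambda_{j_l},\qquad Y=\sum_i\psi_{i-1}H(o_i,\nu_{ij_1},\dots,\nu_{ij_q}).$$

**Step 1: the information budget.** The chain rule gives
$$\sum_{i,j}\mathbb E\,\mathrm{KL}(\nu_{ij}\|\gamma)\le I(X;W)\le M.\tag{5}$$

We also need higher moments. Condition on $W=w$. For each cell, let $\varrho$ be its conditional density given the earlier cells, relative to its law under $Q$. Along the realized path, the product of these densities is $1/Q(W=w)$.

The conditional mean of $\varrho^{-1/2}$ is the Hellinger affinity. This is at most $\sqrt{1-\mathrm{TV}^2}\le e^{-\mathrm{TV}^2/2}$. The resulting supermartingale gives
$$\mathbb E\Big[e^{\frac12\sum_j\Lambda_j}\Bigm|W=w\Big]\le Q(W=w)^{-1/2}.$$
Hence $\mathbb Ee^{\frac12\sum_j\Lambda_j}\le2^{M/2}$, and so $\mathbb E(\sum_j\Lambda_j)^q\le CM^q$. The indices $j_l$ are independent and uniform given $X$. Therefore
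$$\mathbb E\Lambda_*^q\le\mathbb E\prod_{l\le q}\Lambda_{j_l}\le\mathbb E\Big(\frac1{d_0}\sum_j\Lambda_j\Big)^q\le Cm^q.\tag{6}$$

A *ghost* of column $j$ is a vector drawn from $\bigotimes_i\nu_{ij}$ given $X$. All ghosts are conditionally independent. A collection $U$ of ghosts has $I(U;X)$ at most the sum of the corresponding terms in (5). So each ghost of a uniformly chosen column of a block costs at most $m$ on average.

We use the Donsker–Varadhan inequality in the following form, for bounded $\Xi$:
$$\mathbb Ee^{\Xi(U_0,X)}\le1\ \text{ for every fixed }U_0\quad\Longrightarrow\quad\mathbb E\,\Xi(U,X)\le I(U;X).\tag{7}$$

**Step 2: replacing $A$ by $Y$.** Let $A_l$ be the sum that uses the entries $x_{ij_1},\dots,x_{ij_l}$ in the first $l$ arguments of $H$, and the measures $\nu$ in the others. Thus $A_q=A$ and $A_0=Y$.

Fix $l$ and all indices of $J$ except $j_l=j$. Let $\varsigma_j(W)$ be the sign of $\mathbb E[A_l-A_{l-1}\mid J,W]$. For a fixed array $U$ of values for the arguments after $l$, consider
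$$\sum_i\sum_{j\in\mathcal C_l}\varsigma_j\,\psi_{i-1}\,H\big(o_i,x_{ij_1},\dots,x_{ij_{l-1}},\ \delta_{x_{ij}}-\nu_{ij},\ U_i\big).$$
Its $Td_0$ terms are martingale differences for $\mathcal G$, each bounded by $4$. Its moment generating function at $a$ is thus at most $e^{8a^2Td_0}$.

Now let $U$ consist of one ghost of each of the columns $j_{l+1},\dots,j_q$. By (7), optimized over $a$, the sum has expectation at most $\sqrt{32Td_0I(U;X)}$. Averaging first over the ghosts shows that this expectation equals $\sum_j\mathbb E\big|\mathbb E[A_l-A_{l-1}\mid J,W]\big|$.

Divide by $d_0$, average over the other indices, and sum over $l$. Since $m/d_0\le T^{-5}$, we get
$$\mathbb E\big|\mathbb E[A-Y\mid J,W]\big|\le C\sqrt{Tm/d_0}\le CT^{-2}.\tag{8}$$

**Step 3: an exponential inequality.** Let $Z_{ij}(\cdot)$ be $\mathcal F_{ij}$-measurable functions with $|Z_{ij}|\le1/2$ and $\gamma(Z_{ij})=0$. For $|z|\le1/2$,
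$$e^{-z-z^2}\le1-z,\qquad e^{z+z^2}\le1+z+4z^2.$$
Apply the first inequality along $\mathcal G$ and the second along $\mathcal F$. Writing $Z=Z_{ij}(x_{ij})$, we obtain
$$\mathbb E\exp\sum\big(\nu_{ij}(Z_{ij})-Z-Z^2\big)\le1,\qquad \mathbb E\exp\sum\big(Z+Z^2-4\gamma(Z_{ij}^2)\big)\le1.$$
By Cauchy–Schwarz,
$$\mathbb E\exp\sum_{i,j}\Big(\tfrac12\nu_{ij}(Z_{ij})-2\gamma(Z_{ij}^2)\Big)\le1.\tag{9}$$

**Step 4: $Y$ is small unless every $\Lambda_{j_l}$ is large.** Put $\zeta=64\ln T/\Delta$, so that $\zeta\|H\|_\infty\le1/4$. Again fix $l\le q$ and all indices except $j_l=j$.

For fixed arrays $U^1,\dots,U^T$ of values for the other $q-1$ arguments, define functions of the $l$-th argument by
$$G_i(\cdot)=\frac1T\sum_{a=1}^TH(o_i,\cdot,U_i^a).$$
Set
$$\Xi_j=\sum_i\Big(\frac\zeta2\psi_{i-1}\nu_{ij}(G_i)-8\zeta^2\gamma(G_i^2)\Big).$$
Take $Z_{ij}=\zeta\psi_{i-1}G_i$ on the columns of a set $\mathcal S\subseteq\mathcal C_l$, and zero elsewhere. Then (9) gives $\mathbb E\exp\sum_{j\in\mathcal S}\Xi_j\le1$. Expanding the product below over subsets $\mathcal S$ yields
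$$\mathbb E\prod_{j\in\mathcal C_l}\big(1+T^{-3}e^{\Xi_j}\big)\le e^{d_0T^{-3}}.$$

Let the arrays now be $T$ ghosts of each of the other $q-1$ columns. Apply (7), divide by $d_0$, and average over the other indices:
$$\mathbb E\ln\big(1+T^{-3}e^{\Xi_{j_l}}\big)\le T^{-3}+qTm/d_0\le CT^{-3}.$$
The function $z\mapsto\ln(1+T^{-3}e^z)$ is convex, increasing and positive. By Jensen's and Markov's inequalities,
$$\mathbb E[\Xi_{j_l}\mid X,J]\le3\ln T\quad\text{except with probability }CT^{-3}.\tag{10}$$

Let $\bar G_i=\mathbb E[G_i\mid X,J]$. This is $H$ with the measures $\nu_{ij_{l'}}$ in all arguments $l'\ne l$. For any one such $l'$, we may replace $\nu_{ij_{l'}}$ by $\nu_{ij_{l'}}-\gamma$, because $H$ integrates to zero in that argument. Minkowski's inequality then gives
$$\gamma(\bar G_i^2)\le4\bar\lambda\,\mathrm{TV}(\nu_{ij_{l'}},\gamma)^2.$$
Independence of the ghosts gives $\mathbb E[\gamma(G_i^2)\mid X,J]\le\gamma(\bar G_i^2)+\|H\|_\infty^2/T$. Hence
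$$\mathbb E[\Xi_{j_l}\mid X,J]\ge\frac\zeta2Y-32\zeta^2\bar\lambda\min_{l'\le q,\ l'\ne l}\Lambda_{j_{l'}}-\frac12.$$

Combine this with (10) for $l=1$ and $l=2$. Except with probability $CT^{-3}$,
$$Y\le\Delta/8+64\zeta\bar\lambda\Lambda_*.$$
Always $Y\le2T$, and $(z-\Delta/8)_+\le Cz^q$ for $z\ge0$. So (6) gives
$$\mathbb E(Y-\Delta/4)_+\le C(m\bar\lambda\ln T)^q+CT^{-2}.$$
By Jensen's inequality and (8), a bound of the same form holds with $\mathbb E[A\mid J,W]$ in place of $Y$. Markov's inequality completes the proof. ∎

## D The Functions $B_t$ and $F_t$: Proof of Lemma 1

**Construction of $B_t$.** Put $\sigma=|t|/R^2$. Let $\Sigma$ have eigenvalue $\sigma^2$ along the all-ones vector, and eigenvalue $(k-\sigma^2)/(k-1)$ on its orthogonal complement. Its diagonal entries are $1$. Let $\varphi_\Sigma$, $\varphi_k$ and $\varphi$ be the densities of $N(0,\Sigma)$, $\gamma^k$ and $\gamma$. With $\|\xi\|_\Sigma^2=\xi^\top\Sigma^{-1}\xi$, the eigenvalues give
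$$|g|\le\sigma\|\xi\|_\Sigma,\qquad\|\Sigma^{-1}\xi\|\le\frac{\|\xi\|_\Sigma}\sigma,\qquad\frac{\varphi_\Sigma}{\varphi_k}\le\frac{e^{\|\xi\|_\Sigma^2/k}}\sigma.\tag{11}$$

Let $\omega(\xi_1)$ be the first order-one component of $\operatorname{sign}(t+g)$, so $|\omega|\le2$. Solve Stein's equation $(V\varphi)'=\omega\varphi$ by
$$V(z)=\varphi(z)^{-1}\int_{-\infty}^z\omega\varphi.$$
Since $\gamma(\omega)=0$, the Mills ratio bound gives $|V(z)|\le2\min\{\sqrt{\pi/2},1/|z|\}$. Hence $|V|\le3$ and $|V'|\le4$.

With $m_t=7k\beta R/\sigma$, define
$$\tilde B_t=\frac1{\varphi_k}\Big[\operatorname{sign}(t)\,m_t\varphi_\Sigma-\beta\sum_l\partial_l\big(V(\xi_l)\varphi_\Sigma\big)\Big],\qquad B_t=\tilde B_t\,\mathbf 1\{\|\xi\|_\Sigma\le R\}.$$
The one-dimensional marginals of $\varphi_\Sigma$ are standard Gaussian, and each derivative integrates to zero in its own variable. Therefore
$$\mathbb E[\tilde B_t\mid\xi_l]=\operatorname{sign}(t)m_t-\beta\omega(\xi_l).$$
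So $\beta\operatorname{sign}(t+g)+\tilde B_t$ has no components of order one.

Expanding the derivatives gives $\tilde B_t=(\varphi_\Sigma/\varphi_k)(\operatorname{sign}(t)m_t-E)$, where
$$|E|\le\beta\big(4k+3\sqrt k\,\|\xi\|_\Sigma/\sigma\big)\le m_t\max\{1,\|\xi\|_\Sigma/R\}.$$
Thus $tB_t\ge0$. By (11), $B_t$ vanishes unless $|g|\le|t|/R$, and
$$|B_t|\le2m_t\sigma^{-1}\beta^{-16/k}\lesssim\beta/t^2.$$

Finally, $m_t^2/\sigma\le1$ for $|t|\ge\sqrt\beta$ and small $\beta$. With $Z\sim\chi^2_k$, (11) gives
$$\mathbb E(\tilde B_t-B_t)^2\le4\,\mathbb E\big[Ze^{Z/k}\mathbf 1\{Z>R^2\}\big]\le Ce^{-R^2/4}=C\beta^4.$$
This bounds the order-one components after truncation.

**Construction of $F_t$.** For $|S|\le r$, let $n_S$ count the negative coordinates of $\xi$ outside $S$. By Lagrange interpolation at $0,\dots,r$, there is a function $\pi_S$ of $n_S$ that vanishes for $n_S>r$ and satisfies
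$$\mathbb E[\pi_S\,P(n_S)]=\mathbb E[P(n_S)]$$
for every polynomial $P$ of degree at most $r$. It is bounded in terms of $k$.

The conditional expectation, given $n_S$, of any function of at most $r$ coordinates is such a polynomial. So $\pi_S-1$ has only components of order above $r$.

Let $a=\mathbf 1\{g<-t\}$, with components $a_S$. Set
$$E=\sum_{|S|\le r}a_S\pi_S,\qquad \tilde F_t=1-2a+2E,\qquad F_t=\tilde F_t\,\mathbf 1\{\|\xi\|\le R\}.$$
The functions $a_S$ and $\pi_S$ use disjoint coordinates. Hence $a-E$ has only components of order above $r$. Also $|\tilde F_t|\le C$, so $\mathbb E(\tilde F_t-F_t)^2\le C\beta^4$. This proves the claim about components.

Now let $\|\xi\|\le R$. If $E\ne0$, at most $2r$ coordinates are negative, so $g\ge-R\sqrt{2/r}>-t$. Hence $F_t=-1$ when $g<-t$.

Any $r$ coordinates contribute at most $R/\sqrt r=t_0/2$ to $|g|$. Therefore $|a_S|\le2^re^{-t_0^2/8}$ for $|S|\le r$, and $|E|\le C\beta^{8/r}\le1/4$. Hence $F_t\in[\frac12,\frac32]$ when $g\ge-t$. ∎

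## E Analysis of the Algorithm: Proofs of Theorems 2 and 4

In this section $c,C$ are absolute constants, and $C_0$ is large compared with them. All radii are at least $\epsilon/(2L)$. The main loop maintains $v\in\mathcal U$ and $\|v-\bar u\|\le\rho$, which holds initially.

**Lemma 3.** Suppose Refine runs in veto mode, or in plain mode with $\kappa=\sqrt\beta$, or in plain mode with $\kappa=1$ under random classification noise. With probability $1-Ce^{-L/4}$, some listed vector is, after normalization, within $C\rho/L^2$ of $u$.

*Proof.* Put $a=(\bar u-v)/\rho$, a $2s$-sparse vector in the unit ball. Put $z_i=\bar u\cdot\bar x_i/\rho$, so that $z_i-p_i=(a-a_i)\cdot\bar x_i$. Call round $i$ *good* if
$$\|x_i\|_\infty\le L,\qquad|(a-a_i)\cdot x_i|\le2L,\qquad|u\cdot x_i|>e^{-L}.$$
By Facts 1 and 2, a round fails to be good with conditional probability at most $Cde^{-L}/(b\rho)\le e^{-L/2}$. So all rounds are good with probability $1-e^{-L/4}$.

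In a good round, rounding changes the relevant inner products by at most $e^{-L}$. Hence $|p_i|\le2b$, and $z_i$ has the sign of $u\cdot x_i$. Write $\mathbb P_i$ and $\mathbb E_i$ for conditioning on the earlier rounds. For every far $w$ and every $b'\ge b$, Fact 2 gives
$$\mathbb P_i\big(\text{good},\ |w\cdot\bar x_i|\le b'\rho\big)\le Cb'L^2.\tag{12}$$

Define $Z_i=\tilde y_i(z_i-p_i)$ in plain mode. In veto mode, define
$$Z_i=\tilde y_i\big[z_i-p_i+2p_i\big(\chi_i(\bar u)-\pi_i(\chi_i)\big)\big].\tag{13}$$

*Upper bound on $\sum_iZ_i$.* Suppose all rounds are good. Fact 3 gives $\sum_i\tilde y_i(z_i-p_i)\le L^2\sqrt{sT_0}$.

In veto mode, apply Fact 4 in each window, with rate $\beta/\kappa^3$ and gains $\tilde y_ip_i\chi_i$. Its condition holds because $\beta\le\kappa^2$. The veto ensures that the squared gain has $\pi_i$-mean at most $b^2\kappa$. The total regret against $\bar u$ is thus at most
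$$\frac{2T_0}\ell\cdot\frac{3sL\kappa^3}\beta+\frac{T_0\beta b^2}{\kappa^2}\le\beta T_0L^{-5}.$$
In both modes, then,
$$\sum_iZ_i\le L^2\sqrt{sT_0}+2\beta T_0L^{-5}.\tag{14}$$

*Lower bound on the conditional means.* We claim that if $\bar u$ is far in round $i$, then
$$\mathbb E_i[Z_i\mathbf 1_{\rm good}]\ge\beta L^{-3}/8.\tag{15}$$

In veto mode, consider a good round that is not vetoed, so $\pi_i(\chi_i)\le1/4$. There are two cases.

- If $z_i$ lies between $0$ and $2p_i$, the bracket in (13) is $z_i+(1-2\pi_i(\chi_i))p_i$.
- Otherwise the bracket is $z_i-(1+2\pi_i(\chi_i))p_i$.

In both cases it has the sign of $z_i$ and magnitude at least $|z_i|/4$. So $Z_i$ has mean at least $\beta|z_i|/4$ given $x_i$.

By (12) and Markov's inequality, a round is good and vetoed with probability at most $CbL^2/\kappa=CL^{-7}$. It is good with $|z_i|\le L^{-3}$ with probability at most $C/L$. This proves (15).

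In plain mode, the mean of $Z_i$ given a good $x_i$ is at least $\beta|z_i|/2$ if $|z_i|\ge4b$, and at least $-6b$ otherwise. By (12),
$$\mathbb E_i[Z_i\mathbf 1_{\rm good}]\ge\beta L^{-3}/4-Cb^2L^2.$$
This gives (15) when $\kappa=\sqrt\beta$. Under random classification noise the negative term gains a factor $\beta$, which gives (15) for $\kappa=1$.

*Conclusion.* We have $|Z_i\mathbf 1_{\rm good}|\le3L$. By Azuma's inequality, the sum of these variables falls more than $L^2\sqrt{T_0}$ below the sum of their conditional means with probability at most $e^{-L^2/72}$. Outside the failure events, if $\bar u$ were far in every round, (14) and (15) would give
$$\beta T_0L^{-3}/8\le2L^2\sqrt{sT_0}+2\beta T_0L^{-5}.$$
This contradicts $T_0\ge L^{11}s/\beta^2$.

So some $\pm w_i/\|w_i\|$ is within $C\rho/L^2$ of $u$. Hard thresholding and normalization each at most double the distance to $u$, and rounding adds at most $e^{-L}$. ∎

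**Lemma 4.** Suppose the normalized list contains $w^*$ with $\|w^*-u\|\le C\rho/L^2$. With probability $1-e^{-L}$, Select returns a vector of $\mathcal U$ within $\rho/2$ of $\bar u$.

*Proof.* The vector $w^*$ is kept. For any compared pair, write $w=\sigma e+\sigma'e'$ and $w'=-\sigma e+\sigma'e'$, with $e,e'$ orthonormal and $\sigma\ge\rho/16$. The rectangle
$$e\cdot x\in[1/20,1/10],\qquad|e'\cdot x|\le\rho/640$$
satisfies the first two constraints of $A_{w,w'}$. By Fact 1, it has mass at least $c\rho$. On it,
$$|v\cdot x|\le\max\{|(v-w)\cdot x|,|(v-w')\cdot x|\},$$
so the third constraint removes mass at most $2e^{1-L}$. Hence $P:=\mathbb P(A_{w,w'})\ge c\rho/2$.

Suppose $w^*$ belongs to the pair. Within the region, $h_{w^*}$ and $h_u$ differ only if $|(w^*-u)\cdot x|\ge\rho/640$. This has probability at most $e^{1-cL^2}\le\beta P/4$. Each example therefore adds at least $\beta P/2$ in favor of $w^*$ in expectation, with variance at most $P$.

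By Bernstein's inequality and a union bound, $w^*$ wins all its comparisons with probability $1-e^{-L}$. Then $w^*$ is unbeaten, and every unbeaten vector is within $\rho/8$ of it. ∎

**Resources of the main loop.** Lemmas 3 and 4 preserve the invariant through at most $L$ phases. By Facts 1 and 2 and Chernoff bounds, with probability $1-Ce^{-L}$ a phase reads $\tilde O(s/(\beta^2\kappa\rho))$ examples and queries $\tilde O(s/\beta^2)$ labels. Here Select queries only in a band of mass $O(\rho L)$. Summing over the radii, the loop reads $\tilde O(s/(\beta^2\kappa\rho_*))$ examples.

The iterate $a_i$ is determined by $\sum_{j<i}\tilde y_j\bar x_j$, which takes $O(dL)$ bits. The sparse list and the counters of Select take $\tilde O(s^2/\beta^4)\le\tilde O(d)$ bits. Veto mode also stores the pairs $(\bar x_j,\tilde y_j)$ of the current window, from which $\pi_i$ can be recomputed. These take $O(\ell dL)$ bits.

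**Proof of Theorem 2.** For item 1, use plain mode with $\kappa=\sqrt\beta$ and $\rho_*=\epsilon/L$. By Fact 1, the output has disagreement at most $\epsilon$, and hence excess error at most $\epsilon$.

For general $\mu$, take $\kappa=\kappa(\mu)$. Use plain mode if $\mu\le\beta^{-1/2}$. Otherwise use veto mode, in which case $\ell=\lceil L^7s\mu\rceil$. The choice $\rho_*=\epsilon/L$ gives the statement about disagreement.

For item 2, take $\rho_*=\epsilon\sqrt\mu/4\le1/4$ and polish. The polishing band has mass between $c\rho$ and $4\rho L$. For each competitor $w$, consider the rule that predicts $h_w(\bar x)$ inside the band and $h_v(x)$ outside. By Fact 1, it differs from $h_w$ with probability at most $e^{-L/2}$.

By Hoeffding's inequality, with probability $1-e^{-L}$ the conditional errors of all these rules inside the band are estimated to within $CL^{-3/2}\mu^{-1/2}$. Since $\bar u$ is a competitor, the output has excess error at most
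$$C\rho L^{-1/2}\mu^{-1/2}+Ce^{-L/2}\le\epsilon.$$
Polishing uses $\tilde O(s\mu d)$ bits, $\tilde O(s\mu)$ labels and $\tilde O(s\sqrt\mu/\epsilon)$ examples. These are within the stated bounds because $\mu\le\beta^{-2}$. The total failure probability is at most $CLe^{-L/4}\le\delta$. ∎

**Proof of Theorem 4.** Use plain mode with $\kappa=1$ and $\rho_*=\epsilon/(\beta L)$. The disagreement is at most $\epsilon/\beta$, and the excess error is exactly $\beta$ times the disagreement. ∎

## F Basic Facts

**Fact 1** ([LV07, BL13]). Under Assumption 2:

- One- and two-dimensional orthogonal projections have density at most $C$, and at least $c$ on the ball of radius $1/9$. In dimension one, the density is at most $1$.
- For every unit vector $e$ and $a\ge0$, $\mathbb P(|e\cdot x|>a)\le e^{1-a}$.
- Two homogeneous halfspaces disagree with probability at most $C$ times their angle.

**Fact 2.** Let $\|w\|\le2$, $0<a\le1$ and $\mathcal B=\{|w\cdot x|\le a\}$. Then $\mathbb P(\mathcal B)\ge ca$, and
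$$\mathbb P(|w'\cdot x|\le a'\mid\mathcal B)\le Ca'/\operatorname{dist}(w',\mathbb Rw).$$

*Proof.* If $a\ge\|w\|/9$, then $\mathbb P(\mathcal B)\ge c$, and the one-dimensional density bound suffices. Otherwise $\mathbb P(\mathcal B)\ge ca/\|w\|$. The two constraints then define a parallelogram of area $4aa'/(\|w\|\operatorname{dist}(w',\mathbb Rw))$, and the two-dimensional density bound applies. ∎

**Fact 3** (see [Ora19]). Run follow-the-regularized-leader on the Euclidean unit ball, with regularizer $\|a\|_p^2/(2(p-1))$, where $p=\ln(8d)/(\ln(8d)-1)$, and with step size $L^{-1}\sqrt{s\ln(8d)/T_0}$. The iterate $a_i$ solves a convex program determined by $\sum_{j<i}g_j$. If $\|g_i\|_\infty\le L$ for all $i$, then every $2s$-sparse $a$ in the unit ball satisfies
$$\sum_{i\le T_0}g_i\cdot(a-a_i)\le CL\sqrt{sT_0\ln(8d)}.$$

**Fact 4** (exponential weights). Let $\pi_i(w)\propto\exp(a\sum_{j<i}G_j(w))$ on $\mathcal U$, where $a>0$ and $a|G_i|\le1$. Then for every $w\in\mathcal U$,
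$$\sum_i\big(G_i(w)-\pi_i(G_i)\big)\le\frac{\ln|\mathcal U|}a+a\sum_i\pi_i(G_i^2).$$
This follows by applying $e^z\le1+z+z^2$, valid for $|z|\le1$, to the successive normalizing constants.
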